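# Minimax regret with few relevant alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $s$ scenarios, a minimax regret decision can depend on $s+1$ alternatives. Independence of irrelevant alternatives allows it to depend on only one. We study the rules in between, which find the best list of $k$ alternatives in a fixed ranking of lists and take the decision from that list. For unrestricted finite menus, and for every $s$ and $k$, we determine to within an additive constant how closely such a rule can approximate minimax regret. The best worst-case ratio lies in $[a,a+3)$, where $a$ is the largest integer with $\binom{a+k}{k}\le s$. For fixed $k$ it is therefore asymptotic to $(k!\,s)^{1/k}$. For a related measure of the quality of the list, the binomial threshold is exact. Even without a fixed ranking, a constant ratio requires the number of relevant alternatives to grow as a power of $s$. If their number is unrestricted and cycles of choice are allowed, all of them can be kept within a factor of four of minimax regret.

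## 1. Introduction

A planner who has a set of scenarios, but no agreed probabilities for them, will often choose the alternative whose largest regret is smallest (Savage 1951). Regret in each scenario is measured from the cheapest alternative in that scenario. So with $s$ scenarios there may be $s$ rejected proposals that help to decide which proposal is accepted. This is the failure of independence of irrelevant alternatives (IIA) discussed by Chernoff (1954) and Milnor (1954).

Anderson and Zachary (2022) examine the consequences for infrastructure planning. They show that an added proposal can steer the decision, and that pairwise decisions can cycle. They also show that a continuous monotone function of regrets can satisfy IIA only by reducing to expected cost. As a compromise they suggest measuring regret from the median outcome. A second theme of their paper is the number of *scenarios* needed to determine a minimax decision.

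We ask the corresponding question about *alternatives*. How many must be allowed to matter if the decision is to have nearly minimax regret? The two ends of the range are familiar. Minimax regret itself uses $s+1$. Minimising average cost uses one, and comes within a factor $s$ of minimax regret (see Aissi et al. 2009).

Under IIA a planner ranks alternatives without reference to the menu. We allow her to rank lists of $k$ alternatives in the same way, so that the decision can be accompanied by $k-1$ comparators. Our main result is that, over all finite menus, the best guarantee for such a rule is within three of the largest integer $a$ satisfying $\binom{a+k}{k}\le s$. One comparator reduces the factor from $s$ to about $\sqrt{2s}$, and two reduce it to about $(6s)^{1/3}$. A list of logarithmic length gives a logarithmic factor, while a constant factor needs a list whose length is a power of $s$. The upper bound comes from an explicit rule that makes $k$ passes through the menu. The lower bound makes no assumption of continuity, symmetry or invariance.

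There is related work in several areas. Hayashi (2008) and Stoye (2011) weaken IIA in order to axiomatise regret. In the model of Kıbrıs et al. (2023), one ranking selects a reference alternative and a second ranking, which depends on that reference, selects the decision. This is an instance of $k=2$, studied there as a description of behaviour. Chassein and Goerigk (2016) improve the factor $s$ to $\varepsilon s$ by aggregating scenarios, but their regret formulation still uses the optimum of every scenario. Nanongkai et al. (2010) and Nakharutai et al. (2024) choose small sets with low regret, but do not require that the excluded alternatives have no influence on the set. That requirement does occur for bases of LP-type problems (Matoušek et al. 1996) and in stable sample compression (Bousquet et al. 2020). We are not aware of an earlier result relating it to minimax regret. The counting lemma in our lower bound is a special case of a result of Grohe et al. (2018).

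Section 2 gives the definitions and Section 3 states the main theorem. Section 4 constructs the rule, and Section 5 proves the matching lower bound. Section 6 considers what changes when there is no fixed ranking, so that choices may cycle.

## 2. Framework

The scenarios are $1,\dots,s$. We identify an alternative with its cost vector $x\in\mathbb R^s$, and a *menu* is any nonempty finite set $D\subset\mathbb R^s$. Inequalities, minima and positive parts of vectors are taken coordinatewise, and $\mathbf 1$ is the vector of ones. Write
$$M(x,y)=\max_i\,(x_i-y_i)^+$$
for the largest extra cost of $x$ over $y$. This satisfies the triangle inequality. The maximum regret of $x\in D$ and the minimax regret of $D$ are
$$R_D(x)=\max_{y\in D}M(x,y),\qquad r(D)=\min_{x\in D}R_D(x).$$

### Rules of order $k$

A decision rule $f$ selects $f(D)\in D$ from each menu. It has *order $k$* if there is a total ordering of the lists $(x^1,\dots,x^k)\in(\mathbb R^s)^k$, independent of the menu, with the following property: $f(D)$ is an entry of the best list in $D^k$, and is determined by that list alone. Entries may be repeated. The set $P(D)$ of entries of the best list is the *shortlist*. Withdrawing any collection of alternatives outside $P(D)$ changes neither the shortlist nor the decision.

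The rules of order one are exactly the single-valued rules satisfying IIA. Expected cost and minimax cost are examples, once a fixed ordering is used to break ties.

Higher orders arise naturally from sequential procedures. Suppose that $x^t$ is chosen from $D$ to minimise a score $\sigma_t$ that depends only on $x^1,\dots,x^t$, with ties going to the lexicographically smallest cost vector. The resulting list is the best in $D^k$ when lists are ordered lexicographically by
$$(\sigma_1,x^1,\sigma_2,x^2,\dots,\sigma_k,x^k).$$
So such a procedure has order $k$. In particular minimax regret has order $s+1$: take a cheapest alternative for each scenario in turn, and then minimise the largest extra cost over these.

### Two measures of performance

The *regret ratio* of a rule is the least $\alpha$ such that $R_D(f(D))\le\alpha\,r(D)$ for every menu. We write $\alpha(s,k)$ for the infimum of this ratio over rules of order $k$.

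Our second measure concerns the whole shortlist. Let $b=\min_{x\in P(D)}x$ be the vector of its lowest costs. The *exchange ratio* of the rule is the least $\gamma\ge0$ such that
$$M(b,w)\le\gamma\,M(w,b)\qquad\text{for every menu }D\text{ and every }w\in D.$$
Thus an alternative can offer a large saving over the shortlist in one scenario only if it has a proportionate extra cost in another.

## 3. Regret with a limited number of relevant alternatives

Both measures are governed by the same binomial coefficient.

**Theorem 1.** *Let $s,k\ge1$, and allow all finite menus in $\mathbb R^s$.*

*(i) If $a\ge0$ is the largest integer with $\binom{a+k}{k}\le s$, then*
$$a\le\alpha(s,k)<a+3.$$
*If $s=\binom{a+k}{k}$, then $\alpha(s,k)\le a+2$.*

*(ii) For any integer $a\ge1$, there is a rule of order $k$ with exchange ratio less than $a$ if and only if $s<\binom{a+k}{k}$. When $s=\binom{a+k}{k}$, the least possible exchange ratio is exactly $a$.*

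The proof occupies the next two sections. It shows that the lower bound in (i) remains true if the planner may randomise over the shortlist. It even remains true if she may postpone the choice within the shortlist until the scenario is known.

For the integer $a$ in (i) we have $(a+1)^k\le k!\,s<(a+k+1)^k$. Hence
$$\bigl|\alpha(s,k)-(k!\,s)^{1/k}\bigr|<k+1 .$$
If $s\ge2$ and $k=\lceil\log_2 s\rceil$, then $\binom{2k}{k}\ge s$, so $\alpha(s,k)\le k+2$. Finally, $\binom{a+k}{k}\ge k^a/a!$, so an integer ratio $c\ge3$ is achieved with
$$k=\Bigl\lceil\bigl((c-2)!\,s\bigr)^{1/(c-2)}\Bigr\rceil. \tag{1}$$

The following intervals contain $\alpha(s,k)$. Their upper ends come from the slightly more precise bound in Section 4.

| | $k=1$ | $k=2$ | $k=3$ | $k=5$ |
|---|---|---|---|---|
| $s=19$ | $[18,\,19]$ | $[4,\,6.7]$ | $[2,\,4.9]$ | $[1,\,3.9]$ |
| $s=1000$ | $[999,\,1000]$ | $[43,\,45.3]$ | $[16,\,18.2]$ | $[7,\,9.5]$ |

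## 4. A rule based on successive savings

The rule begins with an alternative of least average cost. Each later alternative is chosen for the savings it offers over those already listed. The savings are sorted and given decreasing weights, as in the ordered weighted averages of Yager (1988). The weights become more concentrated on the largest savings as the list grows.

For $v\ge0$, let $T_m(v)$ be the sum of the $m$ largest entries of $v$. We set $T_0=0$, and $T_m=T_s$ for $m>s$. For $v,v'\ge0$,
$$T_m(v)+T_{m'}(v')\le T_{m+m'}(v+v'). \tag{2}$$
To see this, sum $v+v'$ over the union of the two index sets used on the left.

Fix an integer $a\ge0$ and a parameter $\theta\in\{0,1\}$. For $0\le j\le a$ define
$$m_{t,j}=\binom{j+k-t}{k-t}\quad(1\le t\le k),\qquad \lambda_{t,j}=\binom{a-j+t-2}{t-2}\quad(2\le t\le k).$$
Set $m_{t,-1}=0$ and $\lambda_{t,a+1}=0$. Also set $\lambda_{1,a}=1$ and $\lambda_{1,j}=0$ for $j<a$. Pascal's identity gives, for $2\le t\le k$ and $0\le j\le a$,
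$$m_{t-1,j}=m_{t,j}+m_{t-1,j-1},\qquad \lambda_{t,j}=\lambda_{t-1,j}+\lambda_{t,j+1}. \tag{3}$$
For $2\le t\le k$ put
$$G_t(v)=\sum_{j=1}^{a}\lambda_{t,j}\,T_{m_{t-1,j-1}}(v),$$
and let
$$\Lambda=\binom{a+k-1}{k-1},\qquad B=\frac{s}{\Lambda}+\frac{(k-1)a}{k}.$$
Note that $B\ge1$.

Write $b^t=\min(x^1,\dots,x^t)$. The list is constructed as follows, with ties broken as in Section 2.

1. Choose $x^1\in D$ to minimise $\sum_i x_i$.
2. For $1<t<k$, choose $x^t\in D$ to maximise $G_t\bigl((b^{t-1}-x)^+\bigr)$.
3. If $k\ge2$, choose $x^k\in D$ to maximise $G_k\bigl((b^{k-1}-x)^+\bigr)-\theta\Lambda\,M(x,b^{k-1})$.

The decision is $x^k$. This is a rule of order $k$. It is unaffected by a positive rescaling of costs, or by costs that depend on the scenario but not on the alternative.

**Lemma 1.** *With $\theta=0$ the rule has exchange ratio at most $B-1$. With $\theta=1$ it has regret ratio at most $B+1$.*

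*Proof.* Let $w\in D$, $u\in\mathbb R^s$ and $\rho\ge0$ satisfy
$$u\le b^k,\qquad w\le u+\rho\mathbf 1 .$$
Put $e^t=b^t-u\ge0$. We will show that
$$\max_i e^k_i+\theta\,M(x^k,b^{k-1})\le(B+\theta)\rho, \tag{4}$$
where the second term on the left is omitted if $k=1$.

The choice of $x^1$ gives
$$\sum_i e^1_i\le\sum_i(w_i-u_i)\le s\rho .$$
When $k=1$ we have $B=s$, so this proves (4). Suppose that $k\ge2$, and define
$$\Phi_t=\sum_{j=0}^{a}\lambda_{t,j}\,T_{m_{t,j}}(e^t).$$
Then $\Phi_1\le s\rho$. Since $m_{k,j}=1$ for $0\le j\le a$ and $\sum_j\lambda_{k,j}=\Lambda$, we also have $\Phi_k=\Lambda\max_i e^k_i$.

For $t\ge2$ let $g^t=(b^{t-1}-x^t)^+$, so that $e^{t-1}=e^t+g^t$. Applying (2) and then both identities in (3),
$$\Phi_t+G_t(g^t)\le\sum_{j=0}^{a}\lambda_{t,j}\,T_{m_{t-1,j}}(e^{t-1})=\Phi_{t-1}+G_t(e^{t-1}). \tag{5}$$

We now compare $x^t$ with $w$. Since $(b^{t-1}-w)^+\ge e^{t-1}-\rho\mathbf 1$, we have
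$$T_m\bigl((b^{t-1}-w)^+\bigr)\ge T_m(e^{t-1})-m\rho$$
for every $m$. Therefore
$$G_t\bigl((b^{t-1}-w)^+\bigr)\ge G_t(e^{t-1})-N\rho,\qquad\text{where } N=\sum_{j=1}^{a}\lambda_{t,j}\,m_{t-1,j-1}. \tag{6}$$
The sum $N$ is the coefficient of $z^{a-1}$ in
$$(1-z)^{-(t-1)}(1-z)^{-(k-t+2)}=(1-z)^{-(k+1)} .$$
Hence $N=\binom{a+k-1}{k}=a\Lambda/k$ for every $t$.

For $1<t<k$, the choice of $x^t$ together with (5) and (6) gives
$$\Phi_t\le\Phi_{t-1}+N\rho .$$
At the last step we also use $M(w,b^{k-1})\le\rho$, and obtain
$$\Phi_k+\theta\Lambda\,M(x^k,b^{k-1})\le\Phi_{k-1}+N\rho+\theta\Lambda\rho .$$
Adding these inequalities and dividing by $\Lambda$ proves (4).

Now let $\theta=0$. For any $w\in D$, take $\rho=M(w,b^k)$ and $u=w-\rho\mathbf 1$. Then (4) gives $b^k-w\le(B-1)\rho\mathbf 1$, which is the bound on the exchange ratio.

Finally let $\theta=1$. Take $u=\min_{x\in D}x$ and $\rho=r(D)$, and let $w$ be a minimax regret alternative. We have $x^k-u=e^k+(x^k-b^{k-1})^+$, with the last term again omitted if $k=1$. So (4) gives $R_D(x^k)\le(B+1)\,r(D)$. ∎

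The scores are continuous, so the rule and its guarantees apply equally to any compact set of cost vectors. This includes continuous costs on a compact convex decision set.

**Example 1.** The capacity procurement study discussed by Anderson and Zachary has 19 scenarios. Take $k=2$, $a=5$ and $\theta=1$. The single comparator $x^1$ minimises average cost. For each alternative $x$, let $v_{(1)}\ge v_{(2)}\ge\cdots\ge0$ be its savings over $x^1$, and choose $x$ to maximise
$$5v_{(1)}+4v_{(2)}+3v_{(3)}+2v_{(4)}+v_{(5)}-6\,M(x,x^1).$$
Whatever the costs, the maximum regret of this decision is at most $20/3$ times the minimum possible. By Theorem 1, no rule satisfying IIA can guarantee a factor below 18 on all menus with 19 scenarios.

## 5. Lower bounds from cycles of revisions

The lower bound uses only one consequence of having a ranking. By a *shortlisting procedure* we mean any assignment of a nonempty subset $P(D)\subseteq D$ to each menu. A *revision* replaces a set $Q$ by $P(Q\cup\{w\})$, where the challenger $w$ is not in $Q$ but is in $P(Q\cup\{w\})$. The procedure is *acyclic* if no nonempty sequence of revisions returns to its starting set.

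The shortlists of a rule of order $k$ are acyclic, because each revision strictly improves the best available list. The following example shows why acyclicity is costly.

**Example 2.** Let $s\ge2$, and let $v^1,\dots,v^s$ be the successive cyclic shifts of $(0,1,\dots,s-1)$. For $s=4$ the costs are:

| | $v^1$ | $v^2$ | $v^3$ | $v^4$ |
|---|---|---|---|---|
| Scenario 1 | 0 | 1 | 2 | 3 |
| Scenario 2 | 1 | 2 | 3 | 0 |
| Scenario 3 | 2 | 3 | 0 | 1 |
| Scenario 4 | 3 | 0 | 1 | 2 |

In the menu $\{v^j,v^{j+1}\}$, with indices taken modulo $s$, the maximum regrets are $s-1$ and $1$ respectively. An acyclic procedure cannot shortlist $v^{j+1}$ alone for every $j$. So in one of these menus it retains an alternative whose maximum regret is $s-1$ times the minimum.

For larger $k$ we construct challengers in response to the procedure. Each challenger saves $a$ in a scenario where no shortlisted alternative saves anything, and it inherits all their savings reduced by one. The difficulty is to ensure that an unused scenario is always available. This needs the following count, a special case of the bound of Grohe et al. (2018) on weak colouring numbers. We include a proof.

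**Lemma 2.** *Let $a,k\ge0$. Consider a directed graph on a finite set of consecutive integers with the following properties:*

- *every arc goes from a larger vertex to a smaller one;*
- *every vertex has at most $k$ out-neighbours;*
- *if $n\to m$ and $m<l<n$, then $l\to m$.*

*Then at most $\binom{a+k}{k}$ vertices, including $n$ itself, can be reached from any vertex $n$ by a path of at most $a$ arcs.*

*Proof.* We use induction on $a+k$. The result is clear if $a=0$ or if $n$ has no out-neighbour. Otherwise let $p$ be the smallest out-neighbour of $n$, and put $J=\{p+1,\dots,n\}$.

Every vertex of $J$ has an arc to $p$. So the subgraph induced on $J$ satisfies the hypotheses with $k-1$ in place of $k$. A path from $n$ that ends in $J$ stays in $J$. Hence at most $\binom{a+k-1}{k-1}$ vertices of $J$ are reached.

Now take a path of at most $a$ arcs from $n$ to a vertex $v\le p$, and let $l\to m$ be the arc on which it leaves $J$. If $m=p$, the rest of the path joins $p$ to $v$ in at most $a-1$ arcs. If $m<p$, then $l\ne n$ by the choice of $p$, so at most $a-2$ arcs remain after $m$. Also $p\to m$, since $m<p<l$. In both cases $v$ is reached from $p$ in at most $a-1$ arcs.

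There are at most $\binom{a-1+k}{k}$ such vertices $v$. Pascal's identity completes the proof. ∎

**Lemma 3.** *Let $a,k\ge1$ and $s\ge\binom{a+k}{k}$. For every acyclic procedure with shortlists of size at most $k$, there are a menu $D$ with at most $k+1$ alternatives, an alternative $w\in D$ and a scenario $i$ such that*
$$R_D(w)\le1\qquad\text{and}\qquad x_i=w_i+a\quad\text{for every }x\in P(D).$$

*Proof.* We construct savings vectors $d^1,d^2,\dots$ in $\{0,\dots,a\}^s$, corresponding to alternatives $w^n=-d^n$. After stage $n$ the shortlist will be $Q_n=\{w^m:m\in I_n\}$, where $|I_n|\le k$. We start with $I_0=\varnothing$.

At stage $n$ let $h=\max_{m\in I_{n-1}}d^m$, with $h=0$ if $n=1$. Choose a scenario $i_n$ with $h_{i_n}=0$. We show below that this is possible. Define
$$d^n_{i_n}=a,\qquad d^n_i=(h_i-1)^+\quad(i\ne i_n). \tag{7}$$
Then $w^n\notin Q_{n-1}$, since it differs from every member in scenario $i_n$. Present the menu $D_n=Q_{n-1}\cup\{w^n\}$. If $w^n\notin P(D_n)$, stop. Otherwise set $Q_n=P(D_n)$, and let $I_n\subseteq I_{n-1}\cup\{n\}$ be the corresponding set of indices.

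To see that $i_n$ exists, form the graph on $\{1,\dots,n\}$ with arcs $l\to m$ for $m\in I_{l-1}$. An index that has left the shortlist never returns, so this graph satisfies the hypotheses of Lemma 2.

We claim that if $l<n$ and $d^l_i=q>0$, then $i=i_m$ for some $m$ reachable from $l$ in at most $a-q$ arcs. If $i=i_l$, take $m=l$. Otherwise (7) shows that some out-neighbour of $l$ has saving $q+1$ in scenario $i$, and the claim follows by induction on $l$.

Thus every scenario with $h_i>0$ equals $i_m$ for some $m<n$ that is reachable from $n$ in at most $a$ arcs. By Lemma 2 there are at most $\binom{a+k}{k}-1<s$ such scenarios. So $i_n$ exists.

There are finitely many possible sets $Q_n$, and each completed stage after the first is a revision. By acyclicity the construction stops, say at stage $n$. Then $P(D_n)\subseteq Q_{n-1}$. Every member of $Q_{n-1}$ has cost $0$ in scenario $i_n$, where $w^n$ has cost $-a$. Moreover $d^n\ge h-\mathbf 1$, so $R_{D_n}(w^n)\le1$. ∎

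*Proof of Theorem 1.* Suppose that $a\ge1$ and $s\ge\binom{a+k}{k}$. Apply Lemma 3 to the shortlists of any rule of order $k$. In the resulting menu $r(D)\le1$, while every shortlisted alternative has regret at least $a$ in the same scenario. Also $M(w,b)\le1$ and $M(b,w)\ge a$. Hence both the regret ratio and the exchange ratio are at least $a$. When $a=0$ the lower bound in (i) is trivial.

For the upper bounds, note that $\binom{a+k}{k}=\Lambda(a+k)/k$. So if $s\le\binom{a+k}{k}$, then
$$B\le\frac{a+k}{k}+\frac{(k-1)a}{k}=a+1,$$
and the inequality is strict if $s<\binom{a+k}{k}$. Lemma 1 now gives the upper bounds in (ii) and the last assertion of (i). Applying it with $a+1$ in place of $a$ gives $\alpha(s,k)<a+3$. ∎

## 6. Rules that allow cycles

A planner might limit the number of relevant alternatives without using a ranking. Call a rule $f$ *$k$-determined* if every menu $D$ has a nonempty subset $P$, of size at most $k$, such that
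$$f(D')=f(D)\qquad\text{whenever }P\subseteq D'\subseteq D .$$
Every rule of order $k$ is $k$-determined, but the definition imposes no acyclicity.

To obtain a lower bound we use a single menu in which every small subset has a strong challenger. This is similar in spirit to the digraphs of Anbalagan et al. (2015), which have no short cycles although every small set of vertices is dominated.

**Theorem 2.** *Let $a,k\ge1$ be integers. If $s\ge1+k+\dots+k^a$, then every $k$-determined rule on the finite menus in $\mathbb R^s$ has regret ratio at least $a$.*

*Proof.* Put $n_j=1+k+\dots+k^j$. Let $U$ be the set of vectors in $\{0,\dots,a\}^s$ that have at most $n_j$ entries of size at least $a-j$, for each $j=0,\dots,a-1$. Let $P$ be a determining set for the menu $D=\{-d:d\in U\}$, and put $h=\max_{x\in P}(-x)$.

The vector $h$ has at most $kn_{a-1}=n_a-1<s$ positive entries. Choose a scenario $i$ where it is zero, and define $d$ from $h$ and $i$ as in (7). Then $d$ has exactly one entry equal to $a$. For $1\le j<a$ it has at most $1+kn_{j-1}=n_j$ entries of size at least $a-j$. Hence $d\in U$.

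It follows that $f(P\cup\{-d\})=f(D)=f(P)\in P$. In the menu $P\cup\{-d\}$, every member of $P$ has regret $a$ in scenario $i$, while $-d$ has maximum regret at most one. ∎

Since $n_a\le(k+1)^a$, a regret ratio of at most an integer $c$ requires
$$k>s^{1/(c+1)}-1 .$$
Comparison with (1) shows that allowing cycles cannot remove the polynomial dependence on $s$.

In fact, for fixed $\varepsilon>0$, $s\ge3$ and $(\log_2 s)^{1+\varepsilon}\le k\le s$, the best ratio is $\Theta(\log s/\log k)$ both with and without cycles. The lower bound is Theorem 2, together with the trivial bound of one. For the upper bound, the integer $a$ of Theorem 1(i) satisfies $2^{\min(a,k)}\le s$, and so $a\le\log_2s\le k^{1/(1+\varepsilon)}$. If $a\ge1$, then $s\ge(k/a)^a$, which gives $a\le(1+1/\varepsilon)\log s/\log k$.

### Restricting the quality of the relevant alternatives

A planner concerned about gaming may care more about which proposals have influence than about how many do. Example 2 shows that an acyclic procedure must sometimes shortlist an alternative whose maximum regret is $s-1$ times the minimum. With cycles, this factor can be made independent of $s$.

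We use the *essential set* of Dutta and Laslier (1999), applied to the game in which two alternatives are compared by their regrets against each other. Part (i) below is a known property of essential sets. Part (ii) is the connection with minimax regret.

**Theorem 3.** *There is a shortlisting procedure $E$, with no restriction on shortlist size, such that for every $s$ and every finite menu $D$:*

*(i) $E(D')=E(D)$ whenever $E(D)\subseteq D'\subseteq D$;*

*(ii) $R_D(x)\le4\,r(D)$ for every $x\in E(D)$.*

*The shortlist is unaffected by adding scenarios that are copies or convex combinations of existing ones.*

*Proof.* Define the skew-symmetric matrix $K_{xy}=M(x,y)-M(y,x)$ for $x,y\in D$. Tucker (1956) proved that for every real skew-symmetric matrix there is a vector $p$ with
$$p\ge0,\qquad Kp\ge0,\qquad p+Kp>0\ \text{ in every coordinate}. \tag{8}$$
Normalise $p$ to sum to one, and let $E(D)$ be its support.

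If $q$ also satisfies (8), then $q^\top Kp$ and $p^\top Kq$ are nonnegative and sum to zero. So $q$ vanishes wherever $Kp>0$, and in particular outside the support of $p$. By symmetry the two supports agree, so $E(D)$ is well defined. Taking $q=p$ shows that $(Kp)_x=0$ for $x\in E(D)$.

If $E(D)\subseteq D'\subseteq D$, the restriction of $p$ satisfies (8) for $D'$. This proves (i).

Let $x^*$ be a minimax regret alternative and put $r=r(D)$. Since $(Kp)_{x^*}\ge0$,
$$\sum_yp_yM(y,x^*)\le\sum_yp_yM(x^*,y)\le r .$$
The triangle inequality gives $R_D(y)\le M(y,x^*)+r$, and hence $\sum_yp_yR_D(y)\le2r$. For $x\in E(D)$ we now use $(Kp)_x=0$ to obtain
$$R_D(x)\le\sum_yp_y\bigl(M(x,y)+R_D(y)\bigr)=\sum_yp_y\bigl(M(y,x)+R_D(y)\bigr)\le2\sum_yp_yR_D(y)\le4r .$$
This proves (ii). The last assertion holds because the added scenarios do not change $M$. ∎

Suppose that the planner applies minimax regret within $E(D)$, breaking ties in a fixed way. Then a collection of new proposals can change the decision only if one of them is within a factor of four of minimax regret in the enlarged menu. This removes the influence of poor proposals. It does not prevent manipulation by a proposal that is itself competitive.

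## 7. Conclusions

The conflict between IIA and minimax regret can be measured by the number of alternatives that are allowed to matter. For rules based on a fixed ranking of lists of length $k$, the threshold for a regret ratio of about $a$ is $\binom{a+k}{k}$ scenarios. The first few comparators give a large improvement over IIA. A guarantee independent of the number of scenarios requires their number to grow as a power of $s$, with or without a ranking.

Our lower bounds concern unrestricted finite menus. Structured problems, such as capacity procurement with a single decision variable, may allow better guarantees. We have not treated rankings that are themselves random, and we do not know the best constant in Theorem 3.

The main remaining question concerns small $k$ when cycles are allowed. For fixed $k\ge2$, the best ratio of a $k$-determined rule is at least of order $\log s$ and at most of order $s^{1/k}$. Theorem 1 shows that the second is correct for rules of order $k$, and Lemma 3 shows that any improvement in its order of growth would have to use cycles.

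## References

Aissi, H., C. Bazgan, D. Vanderpooten. 2009. Min–max and min–max regret versions of combinatorial optimization problems: A survey. *European Journal of Operational Research* 197, 427–438.

Anbalagan, Y., H. Huang, S. Lovett, S. Norin, A. Vetta, H. Wu. 2015. Large supports are required for well-supported Nash equilibria. *APPROX/RANDOM*, 78–84.

Anderson, E., S. Zachary. 2022. Minimax decision rules for planning under uncertainty. arXiv:2203.01420. Revised version, subtitled "Drawbacks and remedies", in *European Journal of Operational Research* (2023).

Bousquet, O., S. Hanneke, S. Moran, N. Zhivotovskiy. 2020. Proper learning, Helly number, and an optimal SVM bound. *Conference on Learning Theory*.

Chassein, A., M. Goerigk. 2016. On scenario aggregation to approximate robust optimization problems. arXiv:1611.09754.

Chernoff, H. 1954. Rational selection of decision functions. *Econometrica* 22, 422–443.

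Dutta, B., J.-F. Laslier. 1999. Comparison functions and choice correspondences. *Social Choice and Welfare* 16, 513–532.

Grohe, M., S. Kreutzer, R. Rabinovich, S. Siebertz, K. Stavropoulos. 2018. Coloring and covering nowhere dense graphs. *SIAM Journal on Discrete Mathematics* 32, 2467–2481.

Hayashi, T. 2008. Regret aversion and opportunity dependence. *Journal of Economic Theory* 139, 242–268.

Kıbrıs, Ö., Y. Masatlioglu, E. Suleymanov. 2023. A theory of reference point formation. *Economic Theory* 75, 137–166.

Matoušek, J., M. Sharir, E. Welzl. 1996. A subexponential bound for linear programming. *Algorithmica* 16, 498–516.

Milnor, J. 1954. Games against nature. In *Decision Processes*, Wiley, 49–59.

Nakharutai, N., S. Destercke, M. C. M. Troffaes. 2024. Regret-based budgeted decision rules under severe uncertainty. arXiv:2403.02960.

Nanongkai, D., A. Das Sarma, A. Lall, R. J. Lipton, J. Xu. 2010. Regret-minimizing representative databases. *Proceedings of the VLDB Endowment* 3, 1114–1124.

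Savage, L. J. 1951. The theory of statistical decision. *Journal of the American Statistical Association* 46, 55–67.

Stoye, J. 2011. Axioms for minimax regret choice correspondences. *Journal of Economic Theory* 146, 2226–2251.

Tucker, A. W. 1956. Dual systems of homogeneous linear relations. In *Linear Inequalities and Related Systems*, Princeton University Press, 3–18.

Yager, R. R. 1988. On ordered weighted averaging aggregation operators in multicriteria decisionmaking. *IEEE Transactions on Systems, Man, and Cybernetics* 18, 183–190.
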